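# Honest Inference in Semiparametric Models when the Population Criterion May Not Be Smooth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference with a non-smooth moment function and a nonparametric first step assumes that the expected moment is smooth. We study confidence intervals that cover without this assumption and are short when it holds. The parameter is the mean of a bounded moment function of one regression function, with $d$ covariates, known Hölder smoothness $\alpha>d/2$, and a bounded density relative to a known measure. We find the optimal length up to logarithms, in the worst case over moment functions with $L_2$-continuity exponent $s$. Under the entropy condition $\alpha>d/(2s)$ of Chen, Linton and Van Keilegom, our interval agrees to first order with the Wald interval at smooth laws whose correction term is estimable. Sample splitting removes this condition for estimation, but for honest root-$n$ inference with $s<1$ the threshold is sharp exactly when $d+1\ge 2s(s+2)$. We also find the threshold for a bid-ask hit rate.

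## 1 Introduction

This note concerns confidence intervals for $\theta=E\,m(Z,h(X))$, where $h$ is an unknown regression function and $m(z,\cdot)$ may have kinks or jumps. One example is the hit rate, the probability that a model price lies between a bid and an ask quote. Others are the probability that a response falls below its conditional mean, and the mean absolute value of a bounded regression error.

Chen, Linton and Van Keilegom (2002), henceforth CLV, extended Pakes and Pollard (1989), Andrews (1994) and Newey (1994) to such problems. Their theory has two main requirements. The first is that the *population* criterion be differentiable in $h$, although the sample criterion is not. The second is an entropy condition: if $m$ is $L_2$-continuous with exponent $s$ and $h$ has $\alpha$ derivatives in $d$ variables, they need $\alpha>d/(2s)$.

The second requirement is now usually avoided by correcting the moment and splitting the sample [Schick (1986), Chernozhukov et al. (2018, 2022)]. The first remains. It concerns the unknown distribution of the data near the graph of an unknown function, and it is not obvious that it can be checked. We ask whether an interval can keep its coverage without the first requirement and still have root-$n$ length whenever that requirement happens to hold.

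The closest work we know treats smooth functionals whose first steps may converge too slowly. Liu, Mukherjee and Robins (2020) use U-statistics to test for bias in a Wald interval; their tests can reveal a bias but do not bound it from above. Zheng, Bonvini and Guo (2025) take unions of Wald intervals over perturbed first steps. Our criterion, coverage on a large model and length on a submodel, comes from the theory of adaptive confidence sets [Cai and Low (2004), Robins and van der Vaart (2006), Armstrong and Kolesár (2018)]. That literature mainly adapts to the smoothness of the unknown function. Here the smoothness of $h$ is known and that of the criterion is in doubt.

We assume bounded moments, bounded densities and $\alpha>d/2$. We obtain an explicit exponent $\gamma$ such that the best length, for the least favourable moment function, is $n^{-\min(\gamma,1/2)}$ up to logarithms. If $\gamma>1/2$ and the usual correction term is estimable, the protection costs nothing to first order. The entropy condition of CLV always implies $\gamma>1/2$. When $d+1\ge2s(s+2)$, no procedure can lower their threshold over the whole class of moment functions. To our knowledge, this condition has not previously been shown to be needed for inference.

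Section 2 gives the setting and section 3 the main results. Section 4 contains the two tools behind them, and section 5 treats the hit rate. Proofs are in the Appendix.

## 2 A General Class of Problems

The observations $Z_i=(X_i,W_i)$, $i\le n$, are i.i.d. with law $P$. Here $X\in[0,1]^d$, $W$ is Euclidean, and the response $Y$ is a fixed real linear function of $W$. Put
$$h_P(x)=E_P[Y\mid X=x],\qquad \theta_P=E_P\,m(Z,h_P(X)).$$

Fix known constants $c\ge5$ and $\alpha>d/2$. The second inequality is what permits a first step faster than $n^{-1/4}$. Let $\mathcal H=C_c^\alpha([0,1]^d)$ be the ball of radius $c$ in the Hölder norm $\|\cdot\|_{\infty,\alpha}$ of CLV, Remark 3. Fix a known probability measure $\nu$ for $W$ with $\int e^{|y|}d\nu<\infty$, and let $\bar\nu=dx\otimes\nu$. The model $\mathcal P$ consists of all $P$ such that $dP/d\bar\nu\le c$, the density of $X$ is at least $1/c$, and $h_P\in\mathcal H$. The errors need not be independent of $X$.

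Let $\Delta(z,t,\delta)=\sup_{|t'-t|\le\delta}|m(z,t')-m(z,t)|$. We take $m$ and $\Delta$ to be measurable, and let $0<s\le\kappa\le\min(1,2s)$.

**Condition M$(s,\kappa)$:** *$|m|\le c$, and for all $x$, $t$ and $0<\delta\le1$,*
$$\|\Delta((x,\cdot),t,\delta)\|_{L_2(\nu)}\le c\delta^s,\qquad \|\Delta((x,\cdot),t,\delta)\|_{L_1(\nu)}\le c\delta^\kappa .$$

The first bound gives condition 2 of CLV's Theorem 3 at every $P\in\mathcal P$. The second is automatic for $\kappa=s$. For indicators it holds with $\kappa=2s$, up to the value of $c$.

**Definition 1:** Let $\mu_P(x,t)=E_P[m(Z,t)\mid X=x]$. A law $P\in\mathcal P$ is *smooth* if $\mu_P$ is twice differentiable in $t$ with both derivatives bounded by $c$. For such $P$, put
$$\psi_P(x)=\partial_t\mu_P(x,h_P(x)),\qquad \zeta_P(Z)=m(Z,h_P(X))-\theta_P+\psi_P(X)\{Y-h_P(X)\},$$
and $\sigma_P^2=\operatorname{var}\zeta_P(Z)$. We write $\mathcal R_0$ for the set of smooth laws with constant $\psi_P$.

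**Definition 2:** Fix $\tau\in(0,1/2)$. Intervals $I_n$, with length $|I_n|$, are *honest* if
$$\liminf_n\inf_{P\in\mathcal P}P(\theta_P\in I_n)\ge1-\tau .$$

Throughout, $L=\log n$ and $Pf=\int f\,dP$. The letter $C$ denotes constants that do not depend on $n$ or $P$, and inequalities are asserted for large $n$.

## 3 The Length of Honest Intervals

Put $a=\alpha/(2\alpha+d)$ and $q=1+d/(\alpha\wedge1)$, and define
$$\gamma=\max(\gamma_1,\gamma_2),\qquad \gamma_1=\frac{\kappa\alpha}{d+2\alpha(\kappa-s)},\qquad \gamma_2=\kappa\,\frac{1+(q+2)a}{q+4(\kappa-s)} .\tag{1}$$
Note that $\gamma_1>1/2$ if and only if $\alpha>d/(2s)$.

### 3.1 An honest interval

Set aside a training sample of $2n_0$ observations, where $n_0=\lceil n/L\rceil$. Let $P_n$ be the empirical measure of the remaining observations, the main sample.

Piecewise polynomial least squares on the first $n_0$ observations has sup-norm error $O_p((\log n_0/n_0)^a)$, the rate of Stone (1982). The standard proof, by Bernstein's inequality in each cell, uses only the Hölder bound, the bounds on the design density and a conditional exponential moment. It is therefore uniform over $\mathcal P$. Moving to the nearest point of a finite $n^{-1}$-net of $\mathcal H$ gives $\hat h\in\mathcal H$ with
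$$\inf_{P\in\mathcal P}P(\|\hat h-h_P\|_\infty\le r)\to1,\qquad r=n^{-a}L .\tag{2}$$

Let $\hat\psi$ be a function of $x$ computed from the training sample. For real $u$ define
$$g_u(z)=m(z,\hat h(x)+u)+\hat\psi(x)\{y-\hat h(x)-u\},$$
and for a function $D$ write $g_D(z)=g_{D(x)}(z)$. Then $\hat\theta=P_ng_0$ is the usual debiased estimator. Let $\hat\sigma^2=P_n(g_0-\hat\theta)^2$, and let $z_\tau$ be the $1-\tau/2$ standard normal quantile. Our interval is
$$I_n=\hat\theta\pm\big\{n^{-1/2}(z_\tau\hat\sigma+L^{-1})+\hat B\big\},\tag{3}$$
where $\hat B$ is the bias bound constructed in section 4.1.

**Theorem 1.** *Suppose that $\alpha>d/2$, that M$(s,\kappa)$ holds, and that:*

1. *$|\hat\psi|\le c$.*
2. *$\mathcal R$ is a set of smooth laws, uniformly over which $\|\hat\psi-\psi_P\|_{L_2(dx)}=O_p(n^{-1/4}L)$.*

*Then: (i) the interval (3) is honest.*

*(ii) Uniformly over $P\in\mathcal R$,*
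$$\hat\theta-\theta_P=\frac1n\sum_{i=1}^n\zeta_P(Z_i)+o_p(n^{-1/2}),\qquad |I_n|=\frac{2z_\tau\sigma_P+o_p(1)}{\sqrt n}+O_p(n^{-\gamma}L^C).$$

**Remark 1:** (i) Coverage does not use condition 2. If $\gamma>1/2$, then on $\mathcal R$ the endpoints of $I_n$ are within $o_p(n^{-1/2})$ of the Wald endpoints.

(ii) Condition 2 can always be met on $\mathcal R_0$. With $b=n^{-1/4}$, average $\{m(Z,\hat h(X)+b)-m(Z,\hat h(X))\}/b$ over the second half of the training sample, and truncate to $[-c,c]$. On the event in (2), this average has conditional bias $O(b+r)$ and standard deviation $O(b^{-1}n_0^{-1/2})$.

### 3.2 A lower bound

Let $V=(V_1,V_2,V_3)$ have the uniform law $\nu_0$ on $[0,1]\times[1,2]\times[0,2\pi]$. Take $W=(Y,V)$, $\nu=N(0,4)\otimes\nu_0$, and
$$m(Z,t)=\sum_{j\ge1}j^{-2}\,2^{-j(2s-\kappa)}\,1\big(V_1\le2^{-2j(\kappa-s)}\big)\cos(2^jV_2t+jV_3).\tag{4}$$

**Theorem 2.** *The function (4) satisfies M$(s,\kappa)$. If $\alpha>d/2$, then for this $(\nu,m)$ every honest sequence of intervals satisfies*
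$$\liminf_n\sup_{P\in\mathcal R_0}P\big(|I_n|\ge n^{-\gamma}L^{-C}\big)\ge1-2\tau .$$
*Moreover, $|I_n|$ is not $o_p(n^{-1/2})$ uniformly over $\mathcal R_0$.*

**Remark 2:** (i) For $\kappa=s$, the function (4) is Hölder continuous in $t$, so it also satisfies condition 1 of CLV's Theorem 3.

(ii) For $\kappa=2s$, the least favourable parameter can be a hit rate $\Pr[h(X)\in A(Z)]$. Append to $W$ an independent $V_4$, uniform on $[-2,2]$, and let $A(Z)=\{t:m(Z,t)\ge V_4\}$. The indicator changes within distance $\delta$ of $t$ with probability at most $\frac12\int\Delta\,d\nu$, so M$(s,2s)$ holds. At the laws used in the proof, the parameter becomes $(\theta_P+2)/4$.

(iii) The proof also shows that pretesting cannot help. Let $\gamma<1/2$. An interval with asymptotic coverage $1-\tau$ and length $O_p(n^{-1/2})$, uniformly over $\mathcal R_0$, has coverage at most $\tau+o(1)$ somewhere in $\mathcal P$.

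### 3.3 The entropy condition

Call $\alpha>d/2$ *sufficient* if, for every $(\nu,m)$ satisfying M$(s,s)$, some honest interval has length $O_p(n^{-1/2})$ uniformly over $\mathcal R_0$.

**Corollary 1.** *Let $0<s<1$. Every $\alpha>d/(2s)$ is sufficient. If $d+1\ge2s(s+2)$, no $\alpha\in(d/2,d/(2s))$ is sufficient. If $d+1<2s(s+2)$, some $\alpha<d/(2s)$ is sufficient.*

Thus the trade-off in CLV's Remark 3(ii) is sharp for every $s<1$ when $d\ge5$, for every $d$ when $s\le\sqrt2-1$, and for $s=1/2$ when $d\ge2$. By contrast, Theorem 1 shows that $\hat\theta$ is asymptotically linear on $\mathcal R_0$ for every $\alpha>d/2$.

## 4 Bounding the Bias

The bias can be split into contributions from different scales $\rho$ of the argument of $m$. At scale $\rho$ we can search over the $\exp(C\rho^{-d/\alpha})$ distinguishable candidates for $h_P$. Alternatively, we can estimate a norm on the linear span of their moment functions. Up to logarithms, this span has dimension at most
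$$N(\rho)=n^{1-2a}(n^{-a}/\rho)^q .$$
The better of the two methods has error about $n^{-1/2}\rho^s\Lambda(\rho)^{1/2}$, where
$$\Lambda(\rho)=\min\{\rho^{-d/\alpha},N(\rho)^{1/2}\}.$$
Ignoring all scales below $\rho$ costs $\rho^\kappa$.

The equations $n\rho^{2(\kappa-s)}=\rho^{-d/\alpha}$ and $n\rho^{2(\kappa-s)}=N(\rho)^{1/2}$ have solutions $n^{-\gamma_1/\kappa}$ and $n^{-\gamma_2/\kappa}$. Their left sides are nondecreasing in $\rho$ and their right sides are decreasing. Hence
$$n\rho_*^{2(\kappa-s)}=\Lambda(\rho_*),\qquad \rho_*=n^{-\gamma/\kappa}.\tag{5}$$
Also $\gamma/\kappa\ge\alpha/(\alpha+d)>a$, because $\kappa-s\le1/2$.

### 4.1 What the data can verify

Let $\mathcal D=\{D:\|D\|_\infty\le r,\ \|D\|_{\infty,\alpha}\le2c\}$ and $\rho_j=2^{-j}r$. Let $J$ be the first index with $\rho_J\le\rho_*$. For $1\le j\le J$, fix a minimal sup-norm $\rho_j$-net in $\mathcal D$. Partition $[0,1]^d$ into the largest dyadic cubes $Q$ with side at most $r^{1/\alpha}(\rho_j/r)^{1/(\alpha\wedge1)}$.

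Given $D\in\mathcal D$, take a nearest net point, evaluate it at the centre of each cube, and round to $\rho_j\mathbb Z$. Call the resulting step function $D_j$, and set $D_0=0$. Define the finite class
$$\mathcal F_j=\{g_{D_j}-g_{D_{j-1}}:D\in\mathcal D\}.$$

For the first bound, put $k_j=\rho_j^{-d/\alpha}$, and let $\bar f$ denote $f$ truncated at $\pm\rho_j^s(n/k_j)^{1/2}$. Set
$$\hat B_{1j}=\max_{f\in\mathcal F_j}|P_n\bar f|+L\rho_j^s(k_j/n)^{1/2}.$$

For the second bound, list the triples $(Q,u,u')$ such that $(D_j,D_{j-1})=(u,u')$ on $Q$ for some $D\in\mathcal D$. Let $N_j$ be their number, and let $e_j$ be the vector of functions
$$|Q|^{-1/2}\rho_j^{-s}\,1_Q(x)\{g_u(z)-g_{u'}(z)\}.$$
Put $\Sigma_j=\int e_je_j^\top d\bar\nu$ and $\tilde e_j=(I+\Sigma_j)^{-1/2}e_j$. Let $U_j$ be the average of $\tilde e_j(Z_i)^\top\tilde e_j(Z_l)$ over distinct pairs in the main sample. Set
$$\hat B_{2j}=L\rho_j^s\big\{(U_j)_+^{1/2}+LN_j^{1/4}n^{-1/2}\big\},\qquad \hat B=L\rho_J^\kappa+\sum_{j=1}^J\min(\hat B_{1j},\hat B_{2j}).$$

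**Theorem 3.** *Under the conditions of Theorem 1:*

*(i) $\inf_{P\in\mathcal P}P(|Pg_0-\theta_P|\le\hat B)\to1$.*

*(ii) Uniformly over $\mathcal R$, $Pg_0-\theta_P=o_p(n^{-1/2})$ and $\hat B=O_p(n^{-\gamma}L^C)+o_p(n^{-1/2})$.*

**Remark 3:** The first bound combines maximization over a nuisance confidence set [Berger and Boos (1994)] with truncated chaining [Ossiander (1987)]. The second uses a U-statistic to bound a norm, as in Robins and van der Vaart (2006).

### 4.2 What the data cannot verify

The next result shows that, in general, nothing improves on the better of these two bounds by more than logarithms.

**Theorem 4.** *Let $\rho\asymp n^{-u}$ with $u>a$, and let $\nu_0$ be a probability measure. Suppose that the jointly measurable functions $v(\cdot,t)$, $|t|\le1/2$, which may depend on $n$, satisfy:*

1. *$|v|\le1$ and $\int v(\cdot,t)\,d\nu_0=0$.*
2. *Uniformly in $t,t'$,*
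$$n\int v(\cdot,t)v(\cdot,t')\,d\nu_0=\lambda\,\Phi\Big(\frac{t-t'}\rho\Big)+o(1),\qquad\Phi(t)=\int e^{i\omega t}F(\omega)\,d\omega,$$
*where $F$ is fixed, real, even, bounded, and zero outside $1\le|\omega|\le2$.*
3. *$0\le\lambda\le L^{-(3q+2)}\Lambda(\rho)$.*

*Under $P_h^0$, let $X$ be uniform, $Y-h(X)\sim N(0,1)$ and $V\sim\nu_0$, all independent. Let $P_h^1$ have density $1+v(V,h(X))$ with respect to $P_h^0$.*

*Then there are priors $\Pi_n$ on $\{h\in\mathcal H:\|h\|_\infty\le1/2\}$ such that the total variation distance between $\int(P_h^0)^nd\Pi_n$ and $\int(P_h^1)^nd\Pi_n$ tends to zero.*

**Remark 4:** (i) The signal strength $\lambda$ may be a positive power of $n$, so the perturbation would be obvious if $h$ were known. It is hidden by randomizing the height and slope of $h$ at every scale that the regression data cannot resolve.

(ii) The proof uses the second moment method [Ingster and Suslina (2003)], the Plancherel argument for the Radon transform [Natterer (1986)], and Hölder's inequality over colour classes [Janson (2004)].

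## 5 An Example

Let $W=(p_L,p_U)$ be a bid and an ask quote, let $Y$ be their midpoint, and take $m(Z,t)=1(p_L\le t\le p_U)$. Then $\theta_P$ is the hit rate of CLV's section 5, with $d$ bond characteristics in place of maturity alone.

In their model, $p_L=h(X)+\varepsilon-\eta_1$ and $p_U=h(X)+\varepsilon+\eta_2$, with independent components and identically distributed $\eta_1,\eta_2\ge0$. Hence
$$\mu_P(x,t)=EF_\varepsilon(t-h(x)+\eta_1)-EF_\varepsilon(t-h(x)-\eta_2).$$
Such a law in $\mathcal P$ belongs to $\mathcal R_0$ if $f_\varepsilon$ and $|f_\varepsilon'|$ are at most $c/2$. Its correction term is $\psi_P=E[f_\varepsilon(\eta_1)-f_\varepsilon(-\eta_1)]$. (The discussion paper prints a plus sign here.)

**Proposition 1.** *Suppose that $\alpha>d/2$.*

*(i) If $p_L$ and $p_U$ have densities at most $c/4$ under $\nu$, then M$(1/2,1)$ holds, and Theorem 1 applies with*
$$\gamma=\max\Big\{\frac{\alpha}{\alpha+d},\ \frac{\alpha}{2\alpha+d}+\frac{\alpha\wedge1}{3(\alpha\wedge1)+d}\Big\}.$$

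*(ii) Let $\nu$ be the law of $(Y-1,Y+1)$ with $Y\sim N(0,4)$. Then the lower bounds of Theorem 2 hold for the hit rate with this $\gamma$. They hold even if length is assessed only at laws with uniform $X$ and independent $N(0,2)$ errors.*

*(iii) The exponent $\gamma$ is strictly increasing in $\alpha$, and equals $1/2$ at*
$$\alpha^*=\frac{1+\sqrt{17}}8\quad(d=1),\qquad\alpha^*=\frac32\quad(d=2),\qquad\alpha^*=d\quad(d\ge3).$$

Take $\alpha=2$, the smoothness in CLV's Proposition 1. With one or two covariates, coverage can be freed from differentiability of the error density at no first-order cost. With three covariates, $\hat\theta$ is still root-$n$ consistent on $\mathcal R_0$. But in the setting of (ii), the best honest length is $n^{-19/42}$ up to logarithms.

## 6 Conclusion

In the setting of section 2, the two requirements of CLV can stand in for each other. With a smooth population criterion and an estimable correction term, the entropy condition is unnecessary. With the entropy condition, smoothness is unnecessary for coverage. Without either, honest intervals may have to be longer by a power of $n$, even at smooth laws.

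We have not determined the logarithmic factors, so exact root-$n$ length at $\gamma=1/2$ is undecided. The lower bounds concern the stated moment functions, and particular others may be easier. Our interval requires $\alpha$, $c$ and $\nu$ to be known, and $\hat B_{1j}$ involves a search of exponential size.

## 7 Appendix

**Proof of Theorem 3.** Condition on a training sample satisfying the event in (2). Then $h_P-\hat h\in\mathcal D$. Note that $J\le CL$.

*Step 1: the chain.* Every $D\in\mathcal D$ satisfies
$$|D(x)-D(x')|\le Cr\big(\|x-x'\|/r^{1/\alpha}\big)^{\alpha\wedge1}.$$
For $\alpha\le1$ this is the Hölder condition. For $\alpha>1$, the Taylor polynomial of $D$ at $x$ is bounded by $Cr$ on a cube of side $r^{1/\alpha}$ containing $x$. Equivalence of norms on polynomials then gives $\|\nabla D(x)\|\le Cr^{1-1/\alpha}$.

It follows that $\|D_j-D\|_\infty\le C\rho_j$. The partitions are nested, so $D_{j-1}$ is constant on the cubes of level $j$. Each listed triple has $u,u'\in\rho_j\mathbb Z$, $|u|\le Cr$ and $|u-u'|\le C\rho_j$. Therefore
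$$N_j\le Cr^{-d/\alpha}(r/\rho_j)^q\le L^CN(\rho_j).$$
A Hölder ball has sup-norm entropy at most $C\rho^{-d/\alpha}$ at radius $\rho$ [van der Vaart and Wellner (1996), Theorem 2.7.1]. Hence $\log|\mathcal F_j|\le Ck_j$. Condition M and $|\hat\psi|\le c$ give $\int f^2d\bar\nu\le C\rho_j^{2s}$ for $f\in\mathcal F_j$.

For $D=h_P-\hat h$ we have $Pg_D=\theta_P$. Telescoping, and applying the $L_1$ part of condition M to $g_D-g_{D_J}$, gives
$$|Pg_0-\theta_P|\le C\rho_J^\kappa+\sum_{j=1}^JB_j,\qquad B_j=\max_{f\in\mathcal F_j}|Pf| .\tag{6}$$

*Step 2: the first bound.* Truncation at level $T$ changes $Pf$ by at most $Pf^2/T$, which here is at most $C\rho_j^s(k_j/n)^{1/2}$. Bernstein's inequality and a union bound over $\mathcal F_j$ therefore give, with probability at least $1-2e^{-k_j}$,
$$\max_{f\in\mathcal F_j}|P_n\bar f-Pf|\le C\rho_j^s(k_j/n)^{1/2}.\tag{7}$$

*Step 3: the second bound.* Each $f\in\mathcal F_j$ equals $b^\top e_j$, where $b$ has one nonzero entry $|Q|^{1/2}\rho_j^s$ for each $Q$. Thus
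$$b^\top(I+\Sigma_j)b=\rho_j^{2s}+\int f^2d\bar\nu\le C\rho_j^{2s},$$
and the Cauchy-Schwarz inequality gives
$$B_j\le C\rho_j^s\|P\tilde e_j\| .\tag{8}$$

Since $dP/d\bar\nu\le c$, we have $P\tilde e_j\tilde e_j^\top\preceq cI$. So $U_j$ has mean $\|P\tilde e_j\|^2$ and, by the Hoeffding decomposition, variance at most $C(\|P\tilde e_j\|^2/n+N_j/n^2)$. By Chebyshev's inequality, with probability at least $1-CL^{-2}$,
$$\big|U_j-\|P\tilde e_j\|^2\big|\le L\Big(\frac{\|P\tilde e_j\|}{\sqrt n}+\frac{N_j^{1/2}}n\Big)\le\frac12\|P\tilde e_j\|^2+\frac{2L^2N_j^{1/2}}n .\tag{9}$$
On this event, each of $\|P\tilde e_j\|$ and $(U_j)_+^{1/2}$ is at most twice the other plus $2LN_j^{1/4}n^{-1/2}$.

Inequalities (7) and (9) hold for all $j\le J$ with probability tending to one, uniformly over $\mathcal P$. With (8), they imply $B_j\le\min(\hat B_{1j},\hat B_{2j})$. Now (6) proves (i).

*Step 4: smooth laws.* Let $\epsilon_n=r+\|\hat\psi-\psi_P\|_{L_2(dx)}$. If $P$ is smooth and $|u|,|u'|\le Cr$, then
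$$\big|E_P[g_u-g_{u'}\mid X=x]\big|\le C|u-u'|\{r+|\hat\psi(x)-\psi_P(x)|\}.$$
Hence $|Pg_0-\theta_P|\le Cr\epsilon_n$ and $B_j\le C\rho_j\epsilon_n$. Each cube carries at most $Cr/\rho_j$ triples, so Cauchy-Schwarz on each cube also gives
$$\rho_j^{2s}\|P\tilde e_j\|^2\le\rho_j^{2s}\|Pe_j\|^2\le Cr\rho_j\epsilon_n^2 .$$
On the events (7) and (9), therefore,
$$\hat B\le L^C\Big\{r\epsilon_n+n^{-\gamma}+\max_{1\le j\le J}n^{-1/2}\rho_j^s\Lambda(\rho_j)^{1/2}\Big\}.$$
Since $a>1/4$, condition 2 gives $L^Cr\epsilon_n=o_p(n^{-1/2})$.

In the last term, bound $\Lambda$ by whichever of its two entries attains the minimum at $\rho_*$. The resulting expression is a multiple of a power of $\rho$. If that power is nonpositive, the expression is at most $C$ times its value at $\rho_*$, which is $n^{-\gamma}$ by (5). If the power is positive, the expression is at most $L^C$ times its value at $n^{-a}$, and there are two cases:

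- For the first entry, that value is $n^{-1/2-a(s-d/(2\alpha))}$, and positivity means $s>d/(2\alpha)$.
- For the second entry, it is $n^{-1/2-a(s-d/(4\alpha))}$, and positivity means $s>q/4>d/(4\alpha)$.

In both cases it is smaller than $n^{-1/2}$ by a power of $n$. This proves (ii). ∎

**Proof of Theorem 1.** Given the training sample, $Pg_0^4\le C$. Write $\sigma^2=\operatorname{var}_Pg_0$. Then $\hat\sigma^2-\sigma^2=O_p(n^{-1/2})$ uniformly over $\mathcal P$.

If $\sigma\ge L^{-2}$, the Berry-Esseen theorem gives $\sqrt n|(P_n-P)g_0|\le z_\tau\hat\sigma$ with probability $1-\tau+o(1)$. If $\sigma<L^{-2}$, Chebyshev's inequality gives $\sqrt n|(P_n-P)g_0|\le L^{-1}$ with probability $1-O(L^{-2})$. Together with Theorem 3(i), this proves honesty.

On $\mathcal R$,
$$\|g_0-\theta_P-\zeta_P\|_{L_2(P)}=O_p(r^s+\epsilon_n)=o_p(1).$$
Hence $\hat\sigma=\sigma_P+o_p(1)$ and $(P_n-P)g_0=P_n\zeta_P+o_p(n^{-1/2})$. Restoring the $o(n)$ training observations changes the average of $\zeta_P$ by $o_p(n^{-1/2})$. Theorem 3(ii) completes the proof. ∎

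The next lemma is used in the proof of Theorem 4. Put $p=3^d$.

**Lemma 1:** *Attach independent random vectors to the cubes of a regular grid in $[0,1]^d$. Suppose that $T_R$ depends only on the vectors of $R$ and of the cubes touching it, and that $p|T_R|\le1$. Then*
$$E\exp\sum_RT_R\le\exp\sum_R(ET_R+pET_R^2).$$

*Proof.* Colour the cubes by their indices modulo 3. Variables of one colour are independent, so Hölder's inequality bounds the left side by $\prod_R(Ee^{pT_R})^{1/p}$. Now use $e^x\le1+x+x^2$ for $|x|\le1$. ∎

**Proof of Theorem 4.** In this proof, levels are numbered from fine to coarse.

*Step 1: the prior.* Choose dyadic lengths $\ell_j=2^j\ell_0$, $0\le j\le K$, with $\ell_0^\alpha\asymp\rho L^3$ and $\ell_K^\alpha\asymp n^{-a}$. Then $K\le CL$. Put $b_j=\ell_j^\alpha L^{-2}$, so that $b_j/\rho\asymp2^{j\alpha}L$.

Fix a smooth $\chi$ that equals one on $[0,1]^d$ and is supported in $(-1,2)^d$. Define
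$$G(x)=\sum_{j=0}^Kb_j\sum_{R}\chi\Big(\frac{x-x_R}{\ell_j}\Big)\Big\{\xi_{R,0}+\xi_{R,1}^\top\frac{x-x_R}{\ell_j}\Big\}.$$
The inner sum runs over the dyadic cubes $R\subset[0,1]^d$ of side $\ell_j$, with lower corners $x_R$. The vector $\xi$ of all coefficients is standard Gaussian.

Let $G^\circ$ be an independent copy with coefficients $\xi^\circ$, and put $h=G+G^\circ$. The largest coefficient is $O_p(L^{1/2})$. Each level has Hölder norm at most $CL^{-2}$ times that coefficient, so $\|h\|_{\infty,\alpha}=O_p(L^{-1/2})$. Thus the event $\mathcal E=\{h\in\mathcal H,\ \|h\|_\infty\le1/2\}$ has probability tending to one.

Let $\Pi_n$ be the law of $h$ given $\mathcal E$. It suffices to treat the unconditioned prior, with $v_h=v(V,h(X))$ on $\mathcal E$ and $v_h=0$ otherwise.

*Step 2: removing the responses.* Write $(G(X_i))_{i\le n}=\mathbf B\xi$. With probability tending to one, each cube of level $K$ contains at most $2n\ell_K^d$ design points. The supports at each level have bounded overlap, so on that event
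$$\|\mathbf B\|_{op}^2\le Cn\ell_K^d\sum_jb_j^2\le CL^{-4}.$$
Given the design, draw an independent $\tilde\varepsilon\sim N(0,I-2\mathbf B\mathbf B^\top)$, and form
$$2\mathbf B\xi^\circ+\tilde\varepsilon=\mathbf B(\xi+\xi^\circ)+\{\mathbf B(\xi^\circ-\xi)+\tilde\varepsilon\}.$$
Under either hypothesis, $\xi^\circ-\xi$ is independent of $(\xi+\xi^\circ,(X_i,V_i)_{i\le n})$. Given these variables, the term in braces is therefore $N(0,I)$. So the responses can be simulated from $\xi^\circ$ and the design by the same rule under both hypotheses.

It remains to compare the two laws of $(\xi^\circ,(X_i,V_i)_{i\le n})$. Let $G'$ be a further independent copy of $G$, and put $h'=G'+G^\circ$. The second moment of the likelihood ratio is $E(1+\langle v_h,v_{h'}\rangle)^n$, with the inner product in $L_2(dx\otimes\nu_0)$. Since $h-h'$ has the law of $\sqrt2G$, conditions 1 and 2 bound this moment by
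$$e^{o(1)}Ee^S+o(1),\qquad S=\lambda\int_{[0,1]^d}\Phi(\sqrt2G(x)/\rho)\,dx .$$
It is enough to prove $Ee^S\le1+o(1)$.

*Step 3: local moments.* Write $S=\sum_QS_Q$, where $S_Q$ is the contribution of the level-zero cube $Q$. Then $|S_Q|\le C\beta$, where $\beta=\lambda\ell_0^d$. Condition 3 and $d/\alpha<q$ give $\beta=O(L^{-2})$. Let $\mathcal G_j$ be generated by the coefficients of levels above $j$, so that $\mathcal G_K$ is trivial.

On $Q$, the coefficient $\xi_{Q,0}$ adds a Gaussian constant of variance $2b_0^2/\rho^2$ to the argument of $\Phi$. Since $F$ vanishes on $(-1,1)$, integrating out this coefficient gives
$$\sum_Q|E[S_Q\mid\mathcal G_0]|\le C\lambda e^{-b_0^2/\rho^2}=o(1).\tag{10}$$

We claim that, for $0\le j\le K$,
$$E[S_Q^2\mid\mathcal G_j]\le C\beta^2\,2^{-j(\alpha q-d)}.\tag{11}$$
Let $R$ be the cube of level $j$ containing $Q$, and condition on all coefficients except those of $R$. Substituting $x=x_Q+\ell_0y$ gives $S_Q=\beta H(A_0,A_1)$, where
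$$H(A_0,A_1)=\int_{[0,1]^d}\Phi(A_0+A_1^\top y+f(y))\,dy$$
and $f$ is a fixed real function. The Gaussian vector $A_1$ has density at most $C2^{-jd(\alpha-1)}$. Given $A_1$, the variable $A_0$ has density at most $C2^{-j\alpha}$. Plancherel's identity gives
$$\int H(a_0,a_1)^2da_0=2\pi\int F(\omega)^2\Big|\int_{[0,1]^d}e^{i\omega a_1^\top y}e^{i\omega f(y)}dy\Big|^2d\omega .$$
The right side is at most $C$ for every $a_1$. By Plancherel's identity in $\mathbb R^d$ and $|\omega|\ge1$, its integral over $a_1$ is also at most $C$. Neither bound depends on $f$. Hence
$$EH^2\le C2^{-j\alpha}\min\{1,2^{-jd(\alpha-1)}\}.$$
Since $\alpha+d(\alpha-1)_+=\alpha q-d$, this proves (11).

Put $T_j=\sum_QE[S_Q^2\mid\mathcal G_j]$. By (11) and condition 3, the constant $T_K$ satisfies
$$T_K\le C\lambda^2\ell_K^d(\ell_0/\ell_K)^{\alpha q}\le CL^{3q}\lambda^2/N(\rho)=O(L^{-4}).\tag{12}$$
For each cube $R$ of level $j$, we also have
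$$\sum_{Q\subset R}E[S_Q^2\mid\mathcal G_j]\le C\beta^22^{j(2d-\alpha q)}\le L^{-2}.\tag{13}$$
Indeed, the middle expression is monotone in $j$. It is $O(L^{-4})$ at $j=0$, and at $j=K$ it is $\ell_K^d$ times the first bound in (12).

*Step 4: integrating one level at a time.* Lemma 1, applied conditionally on $\mathcal G_0$, and (10) give
$$E[e^S\mid\mathcal G_0]\le\exp\{o(1)+pT_0\}.$$
For $j\ge1$, split $T_{j-1}$ among the cubes of level $j$. By (13), each piece lies in $[0,2^dL^{-2}]$. Given $\mathcal G_j$, it depends only on the level-$j$ coefficients of that cube and of the cubes touching it. Also $E[T_{j-1}\mid\mathcal G_j]=T_j$. For $0\le\vartheta\le2p$, Lemma 1 therefore gives
$$E[e^{\vartheta T_{j-1}}\mid\mathcal G_j]\le\exp\{\vartheta(1+CL^{-2})T_j\}.$$
Start from $\vartheta=p$. Since $(1+CL^{-2})^K\to1$, the coefficient stays below $2p$ through all $K$ steps. By (12),
$$Ee^S\le\exp\{o(1)+2pT_K\}\to1.\qquad∎$$

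**Proof of Theorem 2.** We use a standard reduction. Let $\mathbb M_0$ and $\mathbb M_1$ be mixtures of $n$-fold products of laws in $\mathcal P$. Suppose that $\theta_P=\theta_0$ throughout the first and $\theta_P\ge\theta_0+\delta_n$ throughout the second. Apply honesty to the event $\{\inf I_n\le\theta_0\}$ under $\mathbb M_0$, and to $\{\sup I_n\ge\theta_0+\delta_n\}$ under $\mathbb M_1$. This gives
$$\mathbb M_0(|I_n|\ge\delta_n)\ge1-2\tau-\mathrm{TV}(\mathbb M_0,\mathbb M_1)-o(1).\tag{14}$$

The function (4) satisfies $|m|<2$, because $\kappa\le2s$. Over a distance $\delta$, its $j$th cosine changes by at most $2\min(1,2^j\delta)$. The coefficient of that cosine has $L_2$ norm $j^{-2}2^{-js}$ and $L_1$ norm $j^{-2}2^{-j\kappa}$. Summing gives $\|\Delta\|_{L_2(\nu)}\le4\delta^s$ and $\|\Delta\|_{L_1(\nu)}\le4\delta^\kappa$. Thus M$(s,\kappa)$ holds.

Choose $j$ with $\rho=2^{-j}\asymp\rho_*$, put $\epsilon=L^{-(3q+2)}$, and let
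$$v(V,t)=\epsilon\,1\big(V_1\le\rho^{2(\kappa-s)}\big)\cos(V_2t/\rho+jV_3).$$
Conditions 1 and 2 of Theorem 4 hold with
$$\Phi(t)=\int_1^2\cos(\omega t)\,d\omega,\qquad\lambda=\tfrac12\epsilon^2n\rho^{2(\kappa-s)}.$$
Condition 3 follows from (5).

For $\|h\|_\infty\le1/2$, the density of $N(h(x),1)$ with respect to $N(0,4)$ is below $5/2$. Both $P_h^0$ and $P_h^1$ have uniform design and regression function $h$, so both belong to $\mathcal P$ when also $h\in\mathcal H$. Under $P_h^0$ we have $\mu_P\equiv0$. This law is therefore in $\mathcal R_0$, with $\theta_P=0$. Under $P_h^1$, orthogonality in $V_3$ leaves only the $j$th term of (4), so
$$\theta_P=\tfrac12\epsilon j^{-2}\rho^\kappa\ge n^{-\gamma}L^{-C}.$$
Theorem 4 and (14) give the first lower bound.

For the second, take $h=0$ and multiply the density of $P_0^0$ by $1+bn^{-1/2}\cos V_3$. The parameter increases by a fixed multiple of $bn^{-1/2}$, while the product laws are within $Cb$ in total variation. Apply (14) with a small fixed $b>0$.

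Finally, consider an interval as in Remark 2(iii). Under the first mixture of Theorem 4, it contains zero and is shorter than $\frac12\epsilon j^{-2}\rho^\kappa$ with probability at least $1-\tau-o(1)$. The same then holds under the second mixture, where this event excludes coverage. ∎

**Proof of Corollary 1.** For $\kappa=s$, we have $\gamma_1=s\alpha/d$ and $\gamma_2=s\{a+(1+2a)/q\}$. Both are continuous and strictly increasing in $\alpha$. By Theorems 1 and 2 and Remark 1(ii), $\alpha$ is sufficient if $\gamma>1/2$ and is not sufficient if $\gamma<1/2$.

At $\alpha=d/(2s)$ we have $\gamma_1=1/2$, $a=1/(2+2s)$ and $q=1+\max(d,2s)$. At this point, $\gamma_2\le1/2$ if and only if $q\ge2s(s+2)$. That is the stated inequality unless $d=1$ and $s>1/2$, in which case both inequalities fail. ∎

**Proof of Proposition 1.** For (i), $\Delta$ takes only the values zero and one. It vanishes unless $p_L$ or $p_U$ is within $\delta$ of $t$, an event of $\nu$-probability at most $c\delta$. Now substitute $(s,\kappa)=(1/2,1)$ in (1).

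For (iii), both entries are strictly increasing in $\alpha$, and the first equals $1/2$ at $\alpha=d$. For $d=1$, the second equals $1/2$ when $4\alpha^2-\alpha-1=0$. For $d\ge2$, it does so at $\alpha=d(d+1)/4$. Take the smaller of the two crossing points.

For (ii), let $w(y)=-\int_1^2\sin(\omega y)w_0(\omega)\,d\omega$, where $w_0\ge0$ is smooth, is supported in $(1,2)$, and has integral $1/2$. Then $w$ is a Schwartz function, and
$$|w|\le\tfrac12,\qquad\int w=\int yw(y)\,dy=0,\qquad\int_{-\infty}^0w=\int\frac{w_0(\omega)}\omega\,d\omega>0 .$$
Let $\nu_0$ be uniform on $[-1,1]$, $\rho=n^{-\gamma}$ and $\epsilon=L^{-(3q+2)}$. Define $v(\cdot,t)$ as $\epsilon w((\cdot-t)/\rho)$ minus its $L_2(\nu_0)$ projection on the affine functions. Uniformly in $|t|\le1/2$, this projection is smaller than every power of $\rho$. So Theorem 4 applies with
$$\Phi(t)=\int w(y)w(y+t)\,dy,\qquad\lambda=\tfrac12\epsilon^2n\rho ,$$
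where condition 3 again follows from (5).

Denote the observations of Theorem 4 by $(X,Y^0,V)$. We turn them into quotes by a rule that does not involve $h$. Let $\phi$ be the standard normal density and $\pi_0=2\phi(3)$.

- If $|Y^0|>1$, draw $Y$ from $N(Y^0,1)$.
- If $|Y^0|\le1$, set $Y=1+V$ with probability $\pi_0$. Otherwise draw $Y$ from the density $\{\phi(y-Y^0)-\frac{\pi_0}21_{[0,2]}(y)\}/(1-\pi_0)$.

Report $X$ and $(p_L,p_U)=(Y-1,Y+1)$. This cannot increase total variation distance.

Under $P_h^0$, the error $Y-h(X)$ is $N(0,2)$ and independent of $X$. The resulting law is in $\mathcal R_0$, and its hit rate $\theta_0$ does not depend on $h$. Under $P_h^1$, the conditional density of $Y$ changes by
$$\tfrac{\pi_0}2\,\pi(x)\,v(y-1,h(x))\,1_{[0,2]}(y),\qquad\pi(x)=\Pr(|Y^0|\le1\mid X=x)\ge\tfrac12 .$$
This change preserves the conditional mean and at most doubles the density, so the new law is in $\mathcal P$. For $y\in[0,2]$, a hit occurs exactly when $y-1\le h(x)$. The hit rate therefore exceeds $\theta_0$ by
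$$\frac{\pi_0}2\int\pi(x)\int_{-1}^{h(x)}v(y,h(x))\,dy\,dx\ge\epsilon\rho/C .$$
Now (14) gives the first lower bound. For the second, take $h=0$ and apply (14) to the error variances $2$ and $2-bn^{-1/2}$, with a small fixed $b>0$. ∎

## References

Andrews, D.W.K. (1994): "Asymptotics for semiparametric econometric models via stochastic equicontinuity," *Econometrica* 62, 43-72.

Arias-Castro, E., D.L. Donoho, and X. Huo (2006): "Adaptive multiscale detection of filamentary structures in a background of uniform random points," *Annals of Statistics* 34, 326-349. [Their detection rate for points on an unknown Hölder curve has the exponent $\alpha/(\alpha+1)$ of the first entry in Proposition 1 with $d=1$.]

Armstrong, T.B., and M. Kolesár (2018): "Optimal inference in a class of regression models," *Econometrica* 86, 655-683.

Berger, R.L., and D.D. Boos (1994): "P values maximized over a confidence set for the nuisance parameter," *Journal of the American Statistical Association* 89, 1012-1016.

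Cai, T.T., and M.G. Low (2004): "An adaptation theory for nonparametric confidence intervals," *Annals of Statistics* 32, 1805-1840.

Chen, X., O. Linton, and I. Van Keilegom (2002): "Estimation of semiparametric models when the criterion function is not smooth," Discussion Paper 0204, Institut de Statistique, Université catholique de Louvain. Revised version in *Econometrica* 71 (2003), 1591-1608. Our numbering follows the discussion paper.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018): "Double/debiased machine learning for treatment and structural parameters," *Econometrics Journal* 21, C1-C68.

Chernozhukov, V., J.C. Escanciano, H. Ichimura, W.K. Newey, and J.M. Robins (2022): "Locally robust semiparametric estimation," *Econometrica* 90, 1501-1535.

Ingster, Yu.I., and I.A. Suslina (2003): *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

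Janson, S. (2004): "Large deviations for sums of partly dependent random variables," *Random Structures and Algorithms* 24, 234-248.

Liu, L., R. Mukherjee, and J.M. Robins (2020): "On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning," *Statistical Science* 35, 518-539.

Natterer, F. (1986): *The Mathematics of Computerized Tomography.* Wiley.

Newey, W.K. (1994): "The asymptotic variance of semiparametric estimators," *Econometrica* 62, 1349-1382.

Ossiander, M. (1987): "A central limit theorem under metric entropy with $L_2$ bracketing," *Annals of Probability* 15, 897-919.

Pakes, A., and D. Pollard (1989): "Simulation and the asymptotics of optimization estimators," *Econometrica* 57, 1027-1057.

Robins, J., and A. van der Vaart (2006): "Adaptive nonparametric confidence sets," *Annals of Statistics* 34, 229-253.

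Schick, A. (1986): "On asymptotically efficient estimation in semiparametric models," *Annals of Statistics* 14, 1139-1151.

Stone, C.J. (1982): "Optimal global rates of convergence for nonparametric regression," *Annals of Statistics* 10, 1040-1053.

van der Vaart, A.W., and J.A. Wellner (1996): *Weak Convergence and Empirical Processes.* Springer.

Zheng, M., M. Bonvini, and Z. Guo (2025): "Perturbed double machine learning: Nonstandard inference beyond the parametric length," arXiv:2511.01222.
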